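# Optimal Error Bounds for the Causal Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the integral equation of proximal causal inference can be solved by a bridge function of limited size. Meng et al. (2025) bounded the average error of one bridge by $CR\sqrt{2I(U;Z|W,x)}$, where $C$ is a Lipschitz constant and $R$ bounds the unobserved confounder $U$. They left open whether other bridges do better. We prove a family of bounds, indexed by the size of the bridge, that is never worse, allows an unbounded confounder, and tends to zero under completeness. For a $d$-dimensional outcome proxy with noise level $\sigma$, the error guarantee improves from $O(\sigma)$ to the optimal order $d\sigma^2$. For small Gaussian noise, we determine the worst-case error up to absolute constants, jointly in the dimension, the noise level and the size of the bridge. For a scalar Gaussian proxy we also find the exact leading constant, $\pi^2/8$.

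## 1 Introduction

An unobserved common cause of treatment and outcome biases ordinary regression adjustment. Proximal causal inference corrects this bias using a treatment proxy $Z$ and an outcome proxy $W$ [2, 3, 4]. Its central object is the *causal bridge*, a function of $W$ and the treatment that has the same conditional mean as the outcome, given $Z$ and the treatment.

An exact bridge may fail to exist, or may be too large to learn. Meng, Chung, Brahma, Henao and Carin [1] therefore studied approximate bridges. Their main theorem controls the error of a regression bridge by the information that $Z$ carries about the confounder once $W$ is known.

That bound charges for the full range of the confounder, even when $W$ locates it accurately. It also charges for all the residual information in $Z$, including the part whose effect a better bridge can cancel. This paper removes both losses.

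**In summary:**

1. We strengthen the general error bound of [1] (Section 4).
   - (a) We replace both of its factors by quantities that are no larger and that decrease as larger bridges are allowed.
   - (b) We prove a converse for every joint law of the confounder and the proxies.
   - (c) We find the best possible bound that uses only the three parameters of [1].
2. We determine the worst-case error in the low-noise proxy model of [1] (Section 5).
   - (a) Over all noise laws with covariance $\sigma^2I_d$, its order is $d\sigma^2$.
   - (b) For Gaussian noise, its order is $d^2\sigma^2/(d+\Lambda)$, where $\Lambda$ is a logarithmic measure of the size of the bridge.
   - (c) For scalar Gaussian noise, our upper and lower bounds have the same leading constant.

## 2 Related Work

Identification through proxies was developed in [2, 3, 4]. Quantitative analyses often assume that an exact bridge exists and satisfies a source condition [5]. Bias formulas under violated proximal assumptions appear in [6], and bias bounds under approximate balance in [7]. The closest work is Theorem 3 and Corollary 1 of [1], of which we know no later sharpening.

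Writing a bias as a product of two residuals is an established idea. It underlies the omitted-variable bound of Chernozhukov et al. [8], and our bound at $\lambda=0$ is that argument followed by Pinsker's inequality. Beyhum et al. [9] obtain a similar product for approximate operator inversion in panel models. The same orthogonality argument is known in numerical analysis as Aubin–Nitsche duality. Battistin and Chesher [10] derive second-order expansions of measurement-error bias in smooth models. Our bounds are uniform over all laws of the confounder.

Differences of mutual informations like the one below occur in channel comparison [11] and the privacy funnel [12]. Logarithmic rates are familiar in Gaussian deconvolution [13], and sharp constants from approximation theory appear in nonsmooth functional estimation [14]. Our proofs use Hall's inequality for binary variables [15], Stefanski's complex-noise identity [16], kernels of Yudin and Favard type [17, 18], Siegel's mean value theorem [19], and the lattice smoothing argument of Micciancio and Regev [20].

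## 3 Background on the Causal Bridge

Let $X$ be the treatment, $Y$ an integrable outcome, and $U$ a Euclidean confounder. Fix a treatment value $x$. Unless stated otherwise, **all laws, expectations and informations are conditional on $X=x$**, and we suppress $x$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

The following conditions are from the model of [1]. We assume A1 throughout, and the others only where stated.

**Assumption 1 (A1)** (Proxies): $Z\perp Y\mid U$ and $Z\perp W\mid U$.

**Assumption 2 (A2)** (Lipschitz Outcome): $f(w,u)=\mathbb E[Y|W=w,U=u]$ is jointly measurable and $C$-Lipschitz in $u$ on the support of $U$.

**Assumption 3 (A3)** (Completeness): The laws $p(z|u)$ have densities with respect to a common $\sigma$-finite measure. For square-integrable $g$ and $h$, $\mathbb E[g(U)|Z]=0$ implies $g=0$, and $\mathbb E[h(Z)|W]=0$ implies $h=0$.

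An exact bridge solves $\mathbb E[Y-b(W)|Z]=0$. The average error of a candidate $b$ is
$$\eta(b)=\mathbb E\,\big|\mathbb E[Y-b(W)\mid Z]\big|.$$
The *regression bridge* is $b_\star(W)=\mathbb E[f(W,U)|W]=\mathbb E[Y|W]$.

**Theorem 1** [1, Theorem 3] *Under A2 and $|U|\le R$,*
$$\eta(b_\star)\le CR\sqrt{2I(U;Z|W)}.$$

Under A3 the functions $\mathbb E[b(W)|Z]$ are dense in $L^2(Z)$, so $\inf_b\eta(b)=0$. The quantitative question is how large a correction to $b_\star$ a given accuracy requires. We therefore study
$$\mathcal E(B)=\inf\{\eta(b):\|b-b_\star\|\le B\}.$$
This function depends only on the observed law, and $\mathcal E(0)=\eta(b_\star)$.

## 4 Error Bounds for the Bridge Function

**The outcome factor.** For $F\in L^2(W,U)$ and $\lambda\ge0$, define
$$\|F\|_\lambda^2=\big\|\mathbb E[F|U]\big\|^2+\frac{\mathbb E\operatorname{Var}(F|U)}{1+\lambda},\qquad N_\lambda(F)=\inf_{a\in L^2(W)}\|F-a\|_\lambda .$$
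Thus $N_\lambda(F)^2$ is the least squared bias plus discounted variance in estimating $F$ from $W$. Put
$$r=f(W,U)-b_\star(W),\qquad s_\lambda=N_\lambda(r).$$
In particular, $s_0=\|r\|$.

**The information factor.** Let $\mathcal H$ be the set of functions $h(Z)$ with $|h|\le1$. Write $h_U=\mathbb E[h|U]$ and $h_W=\mathbb E[h|W]$. Define
$$D_\lambda^2=\sup_{h\in\mathcal H}\big\{\|h_U-h_W\|^2-\lambda\|h_W\|^2\big\},\qquad I_\lambda=\sup_V\Big\{I(U;V|W)-\frac\lambda2I(W;V)\Big\}.$$
The second supremum is over random bits $V$ generated from $Z$ alone. A feature of $Z$ is discounted to the extent that $W$ can detect it. Neither quantity involves the outcome.

**Theorem 2** (Average Error for Bridges of a Given Size) *Suppose $r\in L^2$. For every $\lambda\ge0$,*
$$\mathcal E\big(2s_0\sqrt\lambda\big)\ \le\ s_\lambda D_\lambda\ \le\ s_\lambda\sqrt{2I_\lambda}.\tag{1}$$
*Moreover:*

*(i) Both $s_\lambda$ and $I_\lambda$ are nonincreasing, and $I_0\le I(U;Z|W)$. Under A2 and $\mathbb E|U|^2<\infty$,*
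$$s_0\le C\big(\mathbb E\,|U-\mathbb E[U|W]|^2\big)^{1/2},$$
*which is at most $CR$ if $|U|\le R$.*

*(ii) Under A3, $I_\lambda\to0$ as $\lambda\to\infty$.*

*(iii) Fix any law of $(U,W,Z)$ with $D_{8\lambda}>0$. Taking the supremum over outcomes with $0<s_0<\infty$,*
$$\frac{D_{8\lambda}}{\sqrt2}\ \le\ \sup_Y\frac{\mathcal E(2s_0\sqrt\lambda)}{s_0}\ \le\ D_\lambda .$$

The proof is in Appendix A. By (i), the case $\lambda=0$ already implies Theorem 1, with the same bridge. By (iii), $D_\lambda$ characterizes the quality of each pair of proxies, up to constant factors in the error and in the size of the bridge.

Part (ii) has no counterpart in Theorem 1. Under A3, $I(U;Z|W)$ vanishes only when $W$ determines $U$. Indeed, $I(U;Z|W)=0$ forces $h_U=h_W$ for all $h\in\mathcal H$, and these $h_U$ span a dense subspace of $L^2(U)$.

**The best bound in the original parameters.** Let
$$j(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$
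Write $j^{-1}$ for the inverse of $j:[0,1]\to[0,\log2]$, extended by the value $1$ beyond $\log2$.

**Proposition 1** *Under the hypotheses of Theorem 1,*
$$\eta(b_\star)\le CR\,j^{-1}\big(I(U;Z|W)\big).$$
*For every $\iota>0$ and finite $B$, the supremum of $\mathcal E(B)$ over such models with $I(U;Z|W)\le\iota$ equals $CR\,j^{-1}(\iota)$, even if A3 is imposed.*

We have $j^{-1}(\iota)<\sqrt{2\iota}$, with ratio tending to one as $\iota\to0$. Any improvement in order over Theorem 1 must therefore use further features of the model, as Theorem 2 does.

## 5 Optimal Rates for a Noisy Outcome Proxy

**Assumption 4 (A4)** (Noisy Nonlinear Proxy): $W=\Psi(U)+\varepsilon\in\mathbb R^d$, where $|\Psi(u)-\Psi(u')|\ge|u-u'|$. The noise is independent of $(U,Z)$, with mean zero and covariance $\sigma^2I_d$. The function $\log p(z|u)$ is $L$-Lipschitz in $u$ on the support of $U$.

Any $\Psi$ with a Lipschitz inverse takes this form after rescaling $W$. This is the setting of Corollary 1 of [1], whose proof uses a bound on the Jacobian of $\Psi^{-1}$. We need neither its entropy condition nor its lower bound on densities. Combined with Theorem 1, that corollary gives an error of $O(\sigma)$.

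For $B\ge0$, put
$$\lambda=\frac{B^2}{4C^2d\sigma^2},\qquad \Lambda=\log(1+\lambda).\tag{2}$$

**Theorem 3** (Upper Bounds) *Under A2 and A4, for every law of $U$,*
$$\eta(b_\star)\le CL\,d\sigma^2.\tag{3}$$
*If the noise is Gaussian, there is an absolute constant $K$ such that*
$$\mathcal E(B)\le K\,CL\,\frac{d^2\sigma^2}{d+\Lambda}.\tag{4}$$
*If also $d=1$, then as $\Lambda\to\infty$, uniformly over models,*
$$\mathcal E(B)\le\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{CL\sigma^2}{\Lambda}.\tag{5}$$

Appendix B derives all three bounds from (1). The outcome may depend on $W$ in an arbitrary measurable way, and $U$ may be discrete or unbounded.

**Matching lower bounds.** Let $\mathcal M(B)$ be the supremum of $\mathcal E(B)$ over models satisfying A1, A2, A4 and $|U|\le R$. Let $\mathcal M_{\rm G}(B)$ be the same supremum restricted to Gaussian noise.

**Theorem 4** (Worst-Case Error) *The following statements hold whether or not A3 is also imposed.*

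*(a) Fix $d$, positive $C,L,R$, and $B\ge0$. As $\sigma\to0$,*
$$\Big(\frac1{784}-o(1)\Big)CL\,d\sigma^2\le\mathcal M(B)\le CL\,d\sigma^2.$$

*(b) There are absolute constants $c,K>0$ such that, whenever $R\ge9\sigma\sqrt{d+\Lambda}$ and $L\sigma\sqrt d\le1$,*
$$c\,CL\,\frac{d^2\sigma^2}{d+\Lambda}\le\mathcal M_{\rm G}(B)\le K\,CL\,\frac{d^2\sigma^2}{d+\Lambda}.$$

*(c) Let $d=1$ and fix positive $C,L,R,B$. As $\sigma\to0$,*
$$\mathcal M_{\rm G}(B)=\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{CL\sigma^2}{\log(1/\sigma)}.$$

The lower bounds are proved in Appendix C. For this model, they settle how much can be gained from other bridges. In the range of (b), the regression bridge is optimal up to a constant factor as long as $\Lambda=O(d)$. Beyond that point, corrections reduce the worst-case error by a factor of order $\Lambda/d$.

**Error in the causal effect.** The same analysis applies to the causal mean. Let $a_\lambda$ attain $N_\lambda(r)$, and put $b_\lambda=b_\star+a_\lambda$. At $\lambda=0$ this is the regression bridge.

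**Corollary 1** (Causal Mean) *In the unconditional law, assume consistency, $Y(x)\perp X\mid U$ and $W\perp X\mid U$. Suppose $\rho=dP_U/dP_{U|x}$ exists, $r$ and $\rho(U)$ are square-integrable given $x$, and the two unconditional means below exist. Then*
$$\Big|\mathbb E[Y|do(X=x)]-\int b_\lambda\,dP_W\Big|\le s_\lambda N_\lambda(\rho).$$
*Under A2 and A4, if $\rho$ is $L'$-Lipschitz, the right side is at most $CL'd\sigma^2$. For Gaussian noise it also obeys (4) and (5), with $L'$ in place of $L$.*

## 6 Conclusions

The error of the best bridge of a given size is bounded by the product of an outcome factor and an information factor, each of which improves with the accuracy of the outcome proxy. This bound dominates that of [1], doubles its exponent in the noise level, and attains the optimal rates in the low-noise model.

**Limitations.** $i$) The results concern population error and do not address estimation from samples. $ii$) The dimension $d$ is that of $W$, and better rates may hold for a structured, lower-dimensional confounder. $iii$) For $\lambda>0$, the bridge in Corollary 1 depends on the latent law, although $\mathcal E(B)$ does not. $iv$) We find the exact Gaussian constant only for $d=1$.

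## Summary of Appendix Content

- **Appendix A:** Proofs of the general bounds (Theorem 2 and Proposition 1).
- **Appendix B:** Upper bounds for noisy proxies (Theorem 3 and Corollary 1).
- **Appendix C:** Lower bounds for noisy proxies (Theorem 4).

## A Proofs of the General Bounds

### A.1 Proof of Theorem 2

By A1, both $\mathbb E[Y|U,Z]$ and $\mathbb E[f(W,U)|U,Z]$ equal $\mathbb E[Y|U]$. Also $\mathbb E[h|U,W]=h_U$, so $h_W=\mathbb E[h_U|W]$. Hence, for $a\in L^2(W)$,
$$\eta(b_\star+a)=\sup_{h\in\mathcal H}\mathbb E[h(r-a)]=\sup_{h\in\mathcal H}\mathbb E[h_U(r-a)].\tag{6}$$
We correct $b_\star$ twice.

**First correction.** The norm $\|\cdot\|_\lambda$ comes from an inner product $\langle\cdot,\cdot\rangle_\lambda$ and satisfies
$$\|F\|^2/(1+\lambda)\le\|F\|_\lambda^2\le\|F\|^2.$$
So $r$ has a projection $a_\lambda$ onto the closed subspace $L^2(W)$ in this inner product. Since $\mathbb E[r|W]=0$,
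$$s_0^2+\|a_\lambda\|^2=\|r-a_\lambda\|^2\le(1+\lambda)s_\lambda^2\le(1+\lambda)s_0^2.$$
Thus $\|a_\lambda\|\le s_0\sqrt\lambda$.

For $g\in L^2(U)$ and $a\in L^2(W)$,
$$\mathbb E[g(r-a_\lambda)]=\langle g,r-a_\lambda\rangle_\lambda=\langle g-a,r-a_\lambda\rangle_\lambda.$$
The first equality holds because $g$ is constant given $U$, and the second by orthogonality. Apply Cauchy–Schwarz and minimize over $a$ to obtain
$$|\mathbb E[g(r-a_\lambda)]|\le s_\lambda N_\lambda(g).\tag{7}$$

**Second correction.** For $h\in\mathcal H$,
$$N_\lambda(h_U)\le\|h_U-h_W\|\le D_\lambda+\sqrt\lambda\,\|h_W\|.$$
The ball $\mathcal B=\{a\in L^2(W):\|a\|\le s_\lambda\sqrt\lambda\}$ is convex and weakly compact, and $\mathcal H$ is convex. The function $\mathbb E[h(r-a_\lambda-a)]$ is affine and weakly continuous in each of $a$ and $h$. The minimax theorem [21], together with (6) and (7), gives
$$\inf_{a\in\mathcal B}\eta(b_\star+a_\lambda+a)=\sup_{h\in\mathcal H}\Big\{\mathbb E[h_U(r-a_\lambda)]-s_\lambda\sqrt\lambda\,\|h_W\|\Big\}\le s_\lambda D_\lambda.$$
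Since $\|a_\lambda+a\|\le2s_0\sqrt\lambda$, the first inequality in (1) follows.

**Comparison with information.** A bit $V\in\{\pm1\}$ generated from $Z$ corresponds to $h=\mathbb E[V|Z]\in\mathcal H$. Pinsker's inequality and $0\le j(t)\le t^2$ give
$$I(U;V|W)\ge\tfrac12\|h_U-h_W\|^2,\qquad I(W;V)=\mathbb Ej(h_W)-j(\mathbb Eh)\le\|h_W\|^2.$$
Therefore $D_\lambda^2\le2I_\lambda$, which completes (1).

**Part (i).** Monotonicity follows from the definitions, and $I_0\le I(U;Z|W)$ is data processing. Let $U'$ be a conditionally independent copy of $U$ given $W$. Then
$$s_0^2=\tfrac12\mathbb E\big(f(W,U)-f(W,U')\big)^2\le\tfrac{C^2}2\mathbb E|U-U'|^2=C^2\,\mathbb E|U-\mathbb E[U|W]|^2.$$
The last expression is at most $C^2\mathbb E|U|^2$.

**Part (ii).** Suppose the claim fails. Then there are $\epsilon>0$ and bits $V_n$, with associated functions $h_n$, such that
$$I(U;V_n|W)\ge\epsilon+\tfrac n2I(W;V_n).$$
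The left side is at most $\log2$, so $I(W;V_n)\to0$. By Pinsker's inequality, $\|(h_n)_W-\mathbb Eh_n\|\to0$.

Pass to a subsequence along which $h_n\to h$ weakly in $L^2(Z)$. Then $h_W=\mathbb Eh$, so by A3 the function $h$ is a constant $m$. Since $|h_n|\le1$, the convergence also holds against every function in $L^1(Z)$. For almost every $u$, the law $P_{Z|u}$ has a density with respect to $P_Z$. Hence $(h_n)_U\to m$ almost surely. By Jensen's inequality and bounded convergence,
$$I(U;V_n|W)=\mathbb Ej((h_n)_U)-\mathbb Ej((h_n)_W)\le\mathbb Ej((h_n)_U)-j(\mathbb Eh_n)\to0.$$
This is a contradiction.

**Part (iii).** The upper bound follows from (1). For the lower bound, take $h\in\mathcal H$ and set $v=\|h_U-h_W\|$ and $y=2\sqrt\lambda\|h_W\|$. Then $D_{8\lambda}^2=\sup_h(v^2-2y^2)$, so we may assume $v^2>2y^2$.

Choose $Y=h_U$, for which $r=h_U-h_W$ and $s_0=v$. Testing (6) with $h$ gives
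$$\mathcal E(2s_0\sqrt\lambda)\ge v(v-y).$$
Finally, $2(v-y)^2-(v^2-2y^2)=(v-2y)^2\ge0$, so $v-y\ge\sqrt{(v^2-2y^2)/2}$. Take the supremum over $h$. ∎

### A.2 Proof of Proposition 1

All our worst-case lower bounds use the following model.

**Lemma 1** *Let $U$ have finite support, labelled by signs $S=S(U)$, with oppositely labelled points at distance at least $2\Delta$. Put $\beta=\|\mathbb E[S|W]\|$. Let $Y=C\Delta S$, and let $Z\in\{\pm1\}$ satisfy $\mathbb E[Z|U,W]=tS$, where $0<t<1$. Then A1 and A2 hold, $\log p(z|u)$ is $(\operatorname{artanh}t)/\Delta$-Lipschitz, and*
$$\mathcal E(B)\ge t\big[C\Delta(1-\beta^2)-B\beta\big].$$

**Proof:** Between oppositely labelled points, $Y$ changes by $2C\Delta$ and $\log p(z|u)$ changes by $2\operatorname{artanh}t$. This gives the Lipschitz constants. We have $r=C\Delta(S-\mathbb E[S|W])$, so $\mathbb E[Zr]=tC\Delta(1-\beta^2)$. Also $|\mathbb E[Za(W)]|\le t\beta\|a\|$. Apply (6) with $h=Z$. ∎

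**Upper bound.** Hall's inequality [15, Eq. (3)] states that $I(T;V)\ge j(|\operatorname{Cov}(T,V)|)$ for $\{\pm1\}$-valued $T$ and $V$.

Fix $h\in\mathcal H$ with associated bit $V$, and condition on $W=w$. The oscillation of $f(w,\cdot)$ is at most $2CR$. So $f(w,u)=c_w+CR\,F_w(u)$ with $|F_w|\le1$. Generate a bit $T$ from $U$ with conditional mean $F_w(U)$. Hall's inequality and data processing give
$$\operatorname{Cov}(f,V|W=w)=CR\operatorname{Cov}(T,V|W=w)\le CR\,j^{-1}\big(I(U;Z|W=w)\big).$$
The left side averages to $\mathbb E[hr]$. Concavity of $j^{-1}$ and (6) prove the bound.

**Lower bound.** Take $U=RS$ with $S$ a uniform sign, and $W\in\{\pm1\}$ with $\mathbb E[W|U]=\beta S$ and $\beta>0$. Apply Lemma 1 with $\Delta=R$. Then A3 holds, and $I(U;Z|W)\le I(U;Z)=j(t)$. Let $\beta\downarrow0$ and $t\uparrow j^{-1}(\iota)$. ∎

## B Upper Bounds for Noisy Proxies

### B.1 A Bias–Variance Bound

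**Lemma 2** *Let $W=\Theta+G$, where $G$ is standard Gaussian in $\mathbb R^d$ and independent of $\Theta$. Let $F(w,\theta)$ be measurable and $1$-Lipschitz in $\theta\in\mathbb R^d$, with $F(W,\Theta)\in L^2$. Define $N_\lambda$ with $\Theta$ in place of $U$, and put $\Lambda=\log(1+\lambda)$. Then*
$$N_\lambda(F)^2\le\frac{12000\,d^2}{d+\Lambda}.$$
*If $d=1$, then $N_\lambda(F)^2\le(\pi^2/4+o(1))/\Lambda$ as $\Lambda\to\infty$, uniformly in $F$ and in the law of $\Theta$.*

**Proof:** Say that a continuous function of polynomial growth has *type* $T$ if its Fourier transform is supported in $\{|\xi|\le T\}$. By the Paley–Wiener–Schwartz theorem, such functions extend to entire functions, and types add under multiplication. By the Phragmén–Lindelöf principle, a bounded function $p$ of type $T$ satisfies
$$|p(\theta+iy)|\le e^{T|y|}\sup_{\mathbb R^d}|p|.\tag{8}$$
We use the unitary Fourier transform, and write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. We also use the Gaussian concentration bounds
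$$P(|G|>\sqrt d+t)\le e^{-t^2/2},\qquad \mathbb Ee^{T|G|}\le e^{T\sqrt d+T^2/2}.$$
Fix parameters $\Omega,t>0$.

*Step 1: smoothing in $\theta$.* Let $v$ have $\|v\|_2=1$ and Fourier transform a positive multiple of $(1-4|\xi|^2)_+$. Then $k=v^2$ is a radial probability density of type $1$. By Plancherel's identity,
$$\int|y|^2k(y)\,dy=\|\nabla\hat v\|_2^2=4\,\frac{\int_0^14s^{d+1}\,ds}{\int_0^1(1-s^2)^2s^{d-1}\,ds}=2d(d+4)\le10d^2.\tag{9}$$
Set $F_\Omega(w,\theta)=\int F(w,\theta-y/\Omega)k(y)\,dy$. This function has type $\Omega$ in $\theta$, and
$$|F_\Omega-F|\le\delta,\qquad\delta=\sqrt{10}\,d/\Omega.$$

When $d=1$ we can achieve $\delta=\pi/(2\Omega)$ instead. There is a real $\kappa\in L^1(\mathbb R)$ with
$$\int|\kappa|=\frac\pi2,\qquad \int\kappa(y)e^{-i\xi y}\,dy=\frac1{i\xi}\quad\text{for }|\xi|>1.$$
It is the difference between $\frac12\operatorname{sgn}$ and its best $L^1$ approximation of type $1$ [18]. Take
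$$F_\Omega(w,\theta)=F(w,\theta)-\int\partial_\theta F(w,\theta-y)\,\kappa(\Omega y)\,dy.$$
The integral is at most $\pi/(2\Omega)$ in absolute value. The Fourier transforms of the two terms cancel on $|\xi|>\Omega$. Steps 2–4 apply to either choice of $F_\Omega$.

*Step 2: approximating the Gaussian density.* Let $\varphi$ be the density of $G$, and put $q_0=\sqrt\varphi$. Then $\hat q_0^{\,2}$ is the density of $G/2$. Let $\chi$ be a radial $1$-Lipschitz cutoff with values in $[0,1]$. Choose it equal to $1$ on $|\xi|\le(\sqrt d+t)/2$ and to $0$ on $|\xi|\ge(\sqrt d+t)/2+1$.

Define the real function $q$ by $\hat q=\chi\hat q_0$. Then $q^2$ has type $\sqrt d+t+2$, and Plancherel's identity gives
$$\|q\|_2\le1,\qquad\|q-q_0\|_2\le e^{-t^2/4},\qquad\big\||y|q\big\|_2=\|\nabla\hat q\|_2\le\sqrt d+1.$$
Put $A=\sqrt d+1+\delta$. Since $\varphi-q^2=(q_0-q)(q_0+q)$, Cauchy–Schwarz yields
$$\int(|y|+\delta)\,q^2\le A,\qquad\int(|y|+\delta)\,|\varphi-q^2|\le2Ae^{-t^2/4}.\tag{10}$$

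*Step 3: a bounded target of finite type.* Put $H(w,\theta)=F_\Omega(w,\theta)-F(w,w)$, so that $|H(w,\theta)|\le|w-\theta|+\delta$. Define
$$m(\theta)=\int\big(F(w,\theta)-F(w,w)\big)\varphi(w-\theta)\,dw,\qquad p(\theta)=\int H(w,\theta)\,q(w-\theta)^2\,dw.$$
By (10),
$$|p|\le A,\qquad|m-p|\le\delta+2Ae^{-t^2/4}.\tag{11}$$

For each $w$, the integrand defining $p$ has type $T=\Omega+\sqrt d+t+2$ in $\theta$. Integrate $p$ against any Schwartz function whose Fourier transform is supported outside $\{|\xi|\le T\}$. Fubini's theorem applies by (10), and the result is zero. Hence $p$ agrees almost everywhere with a function of type $T$, and we use that version. Since $m$ is continuous by dominated convergence, (11) still holds at every $\theta$.

*Step 4: removing the noise.* Following [16], let $G'$ be an independent copy of $G$ and set
$$a(w)=F(w,w)+\operatorname{Re}\,\mathbb E\,p(w+iG').$$
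By (8), the second term is at most $Ae^{T\sqrt d+T^2/2}$ in absolute value. Also $|F(W,\Theta)-F(W,W)|\le|G|$. Thus $a\in L^2(W)$ and
$$\|F-a\|\le2Ae^{T\sqrt d+T^2/2}.$$

The law of $G+iG'$ is unchanged by multiplication by $e^{i\alpha}$. Averaging over $\alpha$ and using the mean value property of entire functions gives $\mathbb E\,p(\theta+G+iG')=p(\theta)$. So $\mathbb E[F-a|\Theta]=m(\Theta)-p(\Theta)$, and
$$N_\lambda(F)^2\le\big(\delta+2Ae^{-t^2/4}\big)^2+4A^2\exp\big(T^2+2T\sqrt d-\Lambda\big).\tag{12}$$

*Step 5: choosing the parameters.* If $\Lambda<36d$, the choice $a(w)=F(w,w)$ gives $N_\lambda(F)^2\le d\le37d^2/(d+\Lambda)$.

If $\Lambda\ge36d$, take $\Omega=t=\sqrt\Lambda/6\ge\sqrt d$. Then $A\le5.2\sqrt d$, $T\le5\Omega$ and $T^2+2T\sqrt d-\Lambda\le-\Omega^2$. Using $e^{-\Omega^2/4}\le1/\Omega$ and $\Omega^2\ge(d+\Lambda)/37$ in (12),
$$N_\lambda(F)^2\le\frac{(14d)^2+109d}{\Omega^2}\le\frac{12000\,d^2}{d+\Lambda}.$$

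For the sharp bound in $d=1$, fix $\epsilon\in(0,1)$. Take $\Omega=(1-\epsilon)\sqrt\Lambda$, $t=\sqrt\Omega$ and $\delta=\pi/(2\Omega)$. Then $T\sim\Omega$, so the second term of (12) is exponentially small in $\Lambda$. The first term is $(1+o(1))\pi^2/(4\Omega^2)$. Let $\epsilon\downarrow0$. ∎

### B.2 Proofs of Theorem 3 and Corollary 1

**Reduction to the identity link.** Let $F(w,u)$ be measurable and $\ell$-Lipschitz in $u$. Choose support points $u_n$ whose images under $\Psi$ are dense in the image of the support, and set
$$\tilde F(w,\theta)=\inf_n\Big\{\frac{F(\sigma w,u_n)}{\ell\sigma}+\Big|\theta-\frac{\Psi(u_n)}\sigma\Big|\Big\}.$$
This function is measurable and $1$-Lipschitz in $\theta$. By A4,
$$F(w,u)=\ell\sigma\,\tilde F\big(w/\sigma,\Psi(u)/\sigma\big).$$
In particular, $F(W,U)$ is within $\ell|\varepsilon|$ of a function of $W$. Taking $F=f$ shows that $r\in L^2$.

For square-integrable $F$ and any noise law, we obtain $N_\lambda(F)\le\ell\sigma\sqrt d$. For Gaussian noise, $N_\lambda(F)^2$ is at most $\ell^2\sigma^2$ times the bounds of Lemma 2.

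**The two factors.** The function $r$ is $C$-Lipschitz in $u$. For positive numbers $p,p'$ we have $|p-p'|\le\frac12(p+p')|\log p-\log p'|$. Hence
$$\int|p(z|u)-p(z|u')|\,dz\le L|u-u'|,$$
and every $h_U$ with $h\in\mathcal H$ is $L$-Lipschitz.

For $a\in L^2(W)$,
$$\|h_U-a\|_\lambda^2\ge\|h_U\|^2-2\mathbb E[h_Wa]+\frac{\|a\|^2}{1+\lambda}\ge\|h_U\|^2-(1+\lambda)\|h_W\|^2.$$
The last expression equals $\|h_U-h_W\|^2-\lambda\|h_W\|^2$. Therefore $D_\lambda\le\sup_hN_\lambda(h_U)$.

With $\lambda$ as in (2), the bound $s_0\le C\sigma\sqrt d$ gives $2s_0\sqrt\lambda\le B$. Theorem 2 now yields
$$\mathcal E(B)\le N_\lambda(r)\,\sup_{h\in\mathcal H}N_\lambda(h_U).$$
Bounding each factor by the reduction above proves (3), (4) and (5). ∎

**Corollary 1.** The unconditional laws of $Y(x)$ and of $W$ given $U$ agree with those of $Y$ and of $W$ given $(U,X=x)$. So the difference of the two means is
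$$\mathbb E\big[\rho(U)(Y-b_\lambda(W))\big]=\mathbb E\big[\rho(U)(r-a_\lambda)\big].$$
Apply (7), and then bound $N_\lambda(r)$ and $N_\lambda(\rho)$ as above. ∎

## C Lower Bounds for Noisy Proxies

The upper bounds in Theorem 4 follow from Theorem 3, using $\Lambda\sim2\log(1/\sigma)$ in (c). For the lower bounds, take $\Psi$ to be the identity and write $U=\sigma\Theta$. We place $\Theta$ on two separated lattice cosets that the noise makes almost indistinguishable.

### C.1 The Construction

For a lattice $\Gamma\subset\mathbb R^d$, let
$$\Gamma^\circ=\{\zeta:\zeta\cdot\theta\in2\pi\mathbb Z\text{ for all }\theta\in\Gamma\},\qquad\Sigma_\Gamma(v)=\sum_{\zeta\in\Gamma^\circ\setminus\{0\}}e^{-v|\zeta|^2/2}.$$
Poisson summation gives
$$\sum_{\theta\in\Gamma+y}e^{-|\theta|^2/(2v)+i\xi\cdot\theta}=\frac{(2\pi v)^{d/2}}{\operatorname{covol}\Gamma}\sum_{\zeta\in\Gamma^\circ}e^{-v|\xi-\zeta|^2/2+i\zeta\cdot y}.\tag{13}$$
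At $\xi=0$, the sum on the right is within $\Sigma_\Gamma(v)$ of $1$, for every $y$.

Let $y_0$ be at distance at least $2\Delta$ from $\Gamma$. Put $S=1$ on $\Gamma$ and $S=-1$ on $\Gamma+y_0$. Let $P_\tau$ give the points of this union weights proportional to $e^{-|\theta|^2/(2\tau)}$. Write $\beta_\tau=\|\mathbb E[S|W]\|$ under $P_\tau$. Every choice below has $\Sigma_\Gamma(\tau)\le1/2$. Applying (13) with $v=\tau$ and $v=2\tau$ then gives
$$\mathbb E_\tau\,e^{|\Theta|^2/(4\tau)}\le3\cdot2^{d/2}.\tag{14}$$

**Truncation.** The model we use is $P_\tau$ conditioned on $|\Theta|\le R/\sigma$, which has finite support. Let $\alpha$ be the discarded mass. In the conditioned model, put $\mu(W)=\mathbb E[S|W]$ and $\beta=\|\mu\|$, taking a version with $|\mu|\le1$ everywhere. Using $\mu$ as a predictor under $P_\tau$ gives
$$1-\beta_\tau^2\le\mathbb E_\tau(S-\mu(W))^2\le1-\beta^2+4\alpha.$$
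By (14) and Markov's inequality,
$$\beta^2\le\beta_\tau^2+12\cdot2^{d/2}e^{-R^2/(4\tau\sigma^2)}.\tag{15}$$
Apply Lemma 1 with separation $2\sigma\Delta$ and $t=\tanh(L\sigma\Delta)$. This gives a model satisfying A1, A2, A4 and $|U|\le R$, with
$$\mathcal E(B)\ge\tanh(L\sigma\Delta)\big[C\sigma\Delta(1-\beta^2)-B\beta\big].\tag{16}$$

**Gaussian noise.** Put $v=\tau/(1+\tau)$. Under $P_\tau$, given $W=\sigma w$, the posterior weights are proportional to $e^{-|\theta-vw|^2/(2v)}$. By (13), the masses of the two cosets are proportional to numbers in $[1-\Sigma_\Gamma(v),1+\Sigma_\Gamma(v)]$. Hence
$$\beta_\tau\le\Sigma_\Gamma\big(\tau/(1+\tau)\big).\tag{17}$$

**Choice of lattice.** Siegel's theorem [19] states that, for $d\ge2$ and integrable $g\ge0$, the average of $\sum_{\zeta\ne0}g(\zeta)$ over lattices of covolume $D$ is $D^{-1}\int g$. Apply it to the dual lattice, with $g(\zeta)=e^{-|\zeta|^2/4}$ and $D=(4\pi)^{d/2}e^d$. We obtain a lattice $\Gamma_0$ with
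$$\operatorname{covol}\Gamma_0=\pi^{d/2}e^{-d},\qquad\Sigma_{\Gamma_0}(1/2)\le e^{-d}.$$
For $d=1$, the same conclusion follows by comparing the sum with the integral.

A ball of radius $\sqrt d/7$ has volume at most $(2\pi e/49)^{d/2}$, which is less than $\operatorname{covol}\Gamma_0$. So some point is at distance at least $\sqrt d/7$ from $\Gamma_0$. For $\Gamma=\Gamma_0/n$ with real $n\ge1$, we may therefore take $\Delta=\sqrt d/(14n)$. Since $\sum_i c_i^s\le(\sum_i c_i)^s$ for $c_i\ge0$ and $s\ge1$,
$$\Sigma_\Gamma(v)\le e^{-2vn^2d}\qquad\text{whenever }2vn^2\ge1.\tag{18}$$

### C.2 Proof of Theorem 4

**Part (a).** Let $\varepsilon/\sigma$ have density $k_0(y)=\Omega_0^dk(\Omega_0y)$, where $k$ is as in (9) and $\Omega_0=\sqrt{2(d+4)}\le\sqrt{10d}$. This density is radial with second moment $d$, so it has mean zero and covariance $I_d$. Its Fourier transform vanishes outside $\{|\xi|\le\Omega_0\}$.

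Take $\Gamma=\Gamma_0/2$, $\Delta=\sqrt d/28$ and $\tau=R/\sigma$. By (18) with $v=1/2$, every nonzero $\zeta\in\Gamma^\circ$ has $|\zeta|\ge4\sqrt d$. Hence $|\xi-\zeta|\ge|\zeta|/5$ whenever $|\xi|\le\Omega_0$.

When (13) is subtracted for the two cosets, the term $\zeta=0$ cancels. So for $|\xi|\le\Omega_0$ and large $\tau$,
$$\big|\mathbb E_\tau[Se^{i\xi\cdot\Theta}]\big|\le2\Sigma_\Gamma(\tau/25)\le2e^{-8d\tau/25}.$$
By Fourier inversion, $\nu(w)=\mathbb E_\tau[S\,k_0(w-\Theta)]$ is uniformly $O(e^{-8d\tau/25})$. It is also bounded in absolute value by the density of $W/\sigma$, whose second moment is $O(\tau)$ by (14). Splitting the integral at $|w|=e^{4\tau/25}$ gives
$$\beta_\tau^2\le\mathbb E_\tau\big|\mathbb E_\tau[S|W]\big|=\int|\nu|=O\big(e^{-4d\tau/25}+\tau e^{-8\tau/25}\big).$$
By (15), $\beta$ is exponentially small in $1/\sigma$. Thus (16) gives $\mathcal E(B)\ge(1-o(1))CL\,d\sigma^2/784$.

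**Part (b).** Put $M=d+\Lambda\ge1$. Take $\tau=1$ and $\Gamma=\Gamma_0/n$ with $n=3\sqrt{M/d}$, so that $\Delta=d/(42\sqrt M)$. By (15), (17), (18) and $R\ge9\sigma\sqrt M$,
$$\beta^2\le e^{-18M}+12\cdot2^{d/2}e^{-81M/4}\le5e^{-18M}.$$
By (2), $B\le2C\sigma\sqrt d\,e^{M/2}$. Therefore
$$\frac{B\beta}{C\sigma\Delta}\le188\sqrt M\,e^{-8.5M}<0.04.$$
Also $L\sigma\Delta\le1/42$, so $\tanh(L\sigma\Delta)\ge0.9L\sigma\Delta$. Now (16) gives
$$\mathcal E(B)\ge0.8\,CL\sigma^2\Delta^2\ge\frac{CL\,d^2\sigma^2}{2300\,(d+\Lambda)}.$$

**Part (c).** Fix $\epsilon>0$, and take
$$\Omega=(1+\epsilon)\sqrt{2\log(1/\sigma)},\qquad\Gamma=\frac{2\pi}\Omega\mathbb Z,\qquad y_0=\frac\pi\Omega,\qquad\tau=\frac R\sigma.$$
Then $\Delta=\pi/(2\Omega)$, $\Gamma^\circ=\Omega\mathbb Z$ and $\tau/(1+\tau)\to1$. By (15) and (17),
$$\beta\le\sigma^{(1+\epsilon)^2+o(1)}=o(\sigma\Delta).$$
Hence (16) gives
$$\mathcal E(B)\ge(1-o(1))\frac{\pi^2CL\sigma^2}{8(1+\epsilon)^2\log(1/\sigma)}.$$
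Let $\epsilon\downarrow0$.

**Imposing completeness.** It remains to modify these models so that A3 holds. Let $n_+$ and $n_-$ count the support points of $U$ with each sign. Both are positive because $\beta<1$. Fix $0<t<\tanh(L\sigma\Delta)$. Let $Z$ take values in the support of $U$, with
$$p(z|u)=(1-\epsilon)\frac{1+tS(u)S(z)}{2n_{S(z)}}+\epsilon\,\mathbf 1\{z=u\}.$$
For small $\epsilon$, the function $\log p(z|u)$ is $L$-Lipschitz by continuity. The determinant of this matrix is a polynomial in $\epsilon$ that equals $1$ at $\epsilon=1$. So the matrix is invertible for all sufficiently small $\epsilon>0$, which gives the first completeness condition.

For the second, suppose $h_W=0$. Then for all $\xi$,
$$\mathbb E[h_Ue^{i\xi\cdot U}]\;\mathbb E[e^{i\xi\cdot\varepsilon}]=0.$$
The second factor is nonzero near the origin, so the first vanishes there. The first factor is a finite sum of distinct exponentials, so $h_U=0$. Invertibility gives $h=0$.

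Finally, $\mathbb E[S(Z)|U,W]=((1-\epsilon)t+\epsilon)S(U)$. The proof of Lemma 1 therefore applies with the test function $S(Z)$. Letting $\epsilon\downarrow0$ and then $t\uparrow\tanh(L\sigma\Delta)$ recovers (16) for the supremum over models satisfying A3. ∎
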